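# On the mean *p*–value and the optimal error exponents of tests of normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the best exponential rate at which the mean *p*–value of a test of normality can decrease. We construct one randomized test which attains this rate at every alternative and is exactly unbiased for every sample size and every level. At every alternative it also has the optimal Bahadur slope and the optimal Chernoff and Hodges–Lehmann indices. We also prove the large deviation principle for the studentized empirical distribution of a sample from an arbitrary law on the line. It gives the exact rates of the Lilliefors, Cramér–von Mises and Anderson–Darling tests. Their mean *p*–values miss the best rate at every density whose logarithm is not a quadratic polynomial plus a bounded function.

## 1. Introduction

Let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d. r.v.'s with law $F$ on $\mathbb R$. We use the same letter for a law and for its c.d.f. Let $\mathcal N$ be the family of nondegenerate normal laws, and let $\Phi$ and $\varphi$ be the standard normal c.d.f. and density. The problem is to test

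$$H_0:F\in\mathcal N\quad\text{versus}\quad H_1:F\notin\mathcal N .$$

The classical tests compare $\Phi$ with the studentized empirical distribution

$$\nu_n:=n^{-1}\sum_{j=1}^n\delta_{(X_j-\bar X_n)/s_n},\qquad s_n^2:=(n-1)^{-1}\sum_{j=1}^n(X_j-\bar X_n)^2, \tag{1.1}$$

where $\nu_n:=\delta_0$ if $s_n=0$. They reject for large values of $T(\nu_n)$, where either

$$T(\nu)=\sup_{t\in\mathbb R}|\nu(t)-\Phi(t)| \tag{1.2}$$

or

$$T(\nu)=\Big(\int(\nu(t)-\Phi(t))^2w(t)\,dt\Big)^{1/2},\qquad 0<w(t)\le C(1+|t|). \tag{1.3}$$

Formula (1.2) gives the Lilliefors test. The weights $w=\varphi$ and $w=\varphi/(\Phi(1-\Phi))$ give the Cramér–von Mises and the Anderson–Darling tests.

By a *p–value* we mean a possibly randomized statistic $P_n\in[0,1]$ such that $\mathbb P_N\{P_n\le\alpha\}\le\alpha$ for all $N\in\mathcal N$ and $\alpha\in[0,1]$. It is *unbiased* if $\mathbb P_F\{P_n\le\alpha\}\ge\alpha$ for all laws $F$ and all $\alpha$. In that case $E_F[P_n]\le1/2$ for every $F$. The *p*–value of a classical test is

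$$Q_n:=H_n(T(\nu_n)),\qquad H_n(u):=\mathbb P_\Phi\{T(\nu_n)\ge u\}. \tag{1.4}$$

Arcones [2] bounded the Bahadur slope, the a.s. limit of $-2n^{-1}\ln Q_n$, for tests of this kind at alternatives with finite variance. Later work on these and related tests of normality has used approximate slopes at close alternatives (Milošević, Nikitin and Obradović [18]; Ebner and Henze [12]).

The simulations in [2] rank the tests by another quantity, the mean *p*–value $E_F[Q_n]$ of Dempster and Schatzoff [10]. The Bahadur slope does not determine this mean. The mean is dominated by rare samples from $F$ which look too normal, so its study requires large deviations under the alternative. Four of the seven simulated alternatives have $E_F[e^{\lambda X^2}]=\infty$ for every $\lambda>0$, and one of them has no mean. Some simulated values also exceed $1/2$, which points to bias.

We determine how small the mean *p*–value can be. Let $f$ be the density of the absolutely continuous part of $F$, let $f_N$ be the density of $N$, and put

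$$\rho(F):=\sup_{N\in\mathcal N}\int\sqrt{f(x)f_N(x)}\,dx .$$

Every test, even one designed for $F$, satisfies $\liminf(E_F[P_n])^{1/n}\ge\rho(F)^2$. Our main result gives one sequence of randomized *p*–values, unbiased for each $n$, such that

$$\lim_{n\to\infty}(E_F[P_n])^{1/n}=\rho(F)^2\quad\text{for every law }F. \tag{1.5}$$

In fact it attains the best trade–off between the exponents of the two errors at every $F$. Thus neither ignorance of the alternative nor exact unbiasedness costs anything on the exponential scale. For the classical tests we find the limit of $(E_F[Q_n])^{1/n}$ at every $F$. It is strictly larger than $\rho(F)^2$ at all seven alternatives in [2].

Tests with optimal exponents at all alternatives go back to Hoeffding [13], for multinomial data. For continuous data see Tusnády [23], Barron [4], and Zeitouni and Gutman [24]. These papers do not address unbiasedness. Massey [16] noticed that the Kolmogorov–Smirnov test is biased. Cohen and Sackrowitz [7] proved that the likelihood ratio test of the simple hypothesis of equal cell probabilities is unbiased. McCormack [17] characterized the multinomial hypotheses which admit nontrivial unbiased tests.

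Our construction borrows two devices. One is the randomized rounding of a normal law to a discrete Gaussian law, used in lattice cryptography (Peikert [20]). The other is the use of lattice moves within a fiber of a sufficient statistic (Diaconis and Sturmfels [11]). The step which gives unbiasedness is a correction of the likelihood ratio test at a few central points of the fiber.

For normal data, the rate function for $\nu_n$ is, apart from the centering, the one found by Ben Arous, Dembo and Guionnet [5] for the uniform law on a sphere. When $X^2$ has an exponential moment, the extended Sanov theorem of Léonard and Najim [15] and the Orlicz space methods in [2] apply. Shao [22] discovered that self–normalization removes moment conditions from large deviations of sums; see also [8] and [6]. Theorem 2.1 is a statement of this kind for the whole studentized sample. For the efficiencies used here we refer to [3] and [19], and for earlier results on Hodges–Lehmann optimality to [14] and [19].

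Section 2 contains the results. Section 3 applies them to the alternatives in [2], and Section 4 contains the proofs.

## 2. Main results

Every large deviation principle (LDP) below has speed $n$. Let $K(G|F):=\int\ln(dG/dF)\,dG$ if $G\ll F$, and $K(G|F):=\infty$ otherwise. Write $m_2(G):=\int x^2\,dG(x)$. The measure $\nu_n$ takes values in

$$M:=\Big\{\nu:\ \nu\text{ is a law on }\mathbb R,\ \int y\,d\nu(y)=0,\ m_2(\nu)\le1\Big\},$$

which is compact in the weak topology. If $Y$ has law $\nu$, let $\nu^{a,s}$ be the law of $a+sY$. Put

$$\lambda_F:=\sup\{\lambda\ge0:E_F[e^{\lambda X^2}]<\infty\}\in[0,\infty].$$

**Theorem 2.1.** *For every law $F$ on $\mathbb R$, $\nu_n$ satisfies the LDP in $M$ with the good rate function*

$$I_F(\nu)=\inf_{a\in\mathbb R,\ s>0}\Big(K(\nu^{a,s}|F)+\lambda_F\,s^2\,(1-m_2(\nu))\Big),\qquad\nu\ne\delta_0, \tag{2.1}$$

*where $\infty\cdot0=0$. Moreover, $I_F(\delta_0)=0$ if $\lambda_F=0$, and $I_F(\delta_0)=-\ln\max_aF(\{a\})$ if $\lambda_F>0$.*

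The last term in (2.1) is the price of inflating $s_n$ with a vanishing fraction of outliers. For normal $F$, minimizing over $a$ and $s$ gives

$$I_\Phi(\nu)=\int p\ln p\,dy+\tfrac12\ln(2\pi e) \tag{2.2}$$

if $\nu$ has a density $p$, and $I_\Phi(\nu)=\infty$ otherwise.

Next we consider arbitrary tests. Define

$$\beta_F(r):=\inf\{K(G|F):K(G|N)\le r\text{ for some }N\in\mathcal N\},\qquad r\ge0 .$$

The following bounds come from the usual change of measure; compare [13] and [21].

**Lemma 2.1.** *For every sequence of p–values, every $F$, and $0\le r'<r$, $0<\alpha<1$,*

$$\liminf_{n\to\infty}n^{-1}\ln\mathbb P_F\{P_n>e^{-nr}\}\ge-\beta_F(r'),\qquad \liminf_{n\to\infty}n^{-1}\ln\mathbb P_F\{P_n>\alpha\}\ge-\beta_F(0),$$

*and $\liminf_{n\to\infty}(E_F[P_n])^{1/n}\ge\rho(F)^2$.*

We say that $\{P_n\}$ is *optimal at $F$* if

$$\limsup_{n\to\infty}n^{-1}\ln\mathbb P_F\{P_n>e^{-nr}\}\le-\beta_F(r)\quad\text{for each }r>0. \tag{2.3}$$

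Since $\beta_F$ is monotone, this matches Lemma 2.1 for all but countably many $r$. Our main result is the following.

**Theorem 2.2.** *There is a sequence of randomized p–values $P_n$ such that:*

(a) *for each $n$, $P_n$ is uniformly distributed on $[0,1]$ under every normal law;*

(b) *$\mathbb P_F\{P_n\le\alpha\}\ge\alpha$ for every $n$, every $\alpha\in[0,1]$ and every law $F$;*

(c) *$\{P_n\}$ is optimal at every law $F$.*

**Corollary 2.1.** *Let $\{P_n\}$ be optimal at $F$. Then*

$$\lim_{n\to\infty}(E_F[P_n])^{1/n}=\rho(F)^2, \tag{2.4}$$

$$\lim_{n\to\infty}-n^{-1}\ln P_n=\inf_{N\in\mathcal N}K(F|N)\quad\text{a.s.}, \tag{2.5}$$

$$\lim_{n\to\infty}-n^{-1}\ln\mathbb P_F\{P_n>\alpha\}=\inf_{N\in\mathcal N}K(N|F),\qquad0<\alpha<1, \tag{2.6}$$

$$\lim_{n\to\infty}-n^{-1}\ln\inf_{\alpha}\big(\alpha+\mathbb P_F\{P_n>\alpha\}\big)=\inf_{G,\ N\in\mathcal N}\max\big(K(G|N),K(G|F)\big). \tag{2.7}$$

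*No sequence of p–values does better in any of these four senses.*

Up to the customary normalizations, (2.5)–(2.7) are the Bahadur slope and the Hodges–Lehmann and Chernoff indices.

The test in Theorem 2.2 is explicit, but it uses a grid which is refined very slowly. We do not propose it for moderate samples, and we make no claim about its power at contiguous alternatives. It is also not location and scale invariant. Invariance can be obtained in two ways.

**Theorem 2.3.** (a) *There are nonrandomized, location and scale invariant p–values which are optimal at every $F$. They are not claimed to be unbiased.*

(b) *There are randomized, location and scale invariant p–values which satisfy* (a) *and* (b) *of Theorem 2.2 and are optimal at every $F$ such that, for some $c>0$,*

$$F(\{|x|>R\})+\sup_xF([x,x+R^{-1}])=O(R^{-c})\quad\text{as }R\to\infty. \tag{2.8}$$

Finally, we return to the classical tests.

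**Theorem 2.4.** *Let $T$ be as in (1.2) or (1.3), let $Q_n$ be as in (1.4), and let*

$$\gamma(u):=\inf\{I_\Phi(\nu):\nu\in M,\ T(\nu)\ge u\}.$$

(a) *For every $F$, $-n^{-1}\ln Q_n$ satisfies the LDP in $[0,\infty]$ with rate function $r\mapsto\inf\{I_F(\nu):\gamma(T(\nu))=r\}$, and*

$$\lim_{n\to\infty}-n^{-1}\ln E_F[Q_n]=\min_{\nu\in M}\big(I_F(\nu)+\gamma(T(\nu))\big). \tag{2.9}$$

(b) *For every $F$, $Q_n$ satisfies (2.6).*

(c) *If $F$ has a density $f$, then $\lim(E_F[Q_n])^{1/n}>\rho(F)^2$, unless $f>0$ a.e. and $\ln f$ is a.e. the sum of a quadratic polynomial and a bounded function.*

(d) *For each large $n$ there is an $F\notin\mathcal N$ with $E_F[Q_n]>1/2$.*

## 3. Examples

The alternatives simulated in [2] are the exponential, double exponential, Cauchy, logistic, uniform, Beta(2,1) and Beta(3,3) laws. The first four have $\lambda_F=0$, so inflating $s_n$ is free on the exponential scale. The last three have $\lambda_F=\infty$, so $I_F(\nu)=\infty$ unless $m_2(\nu)=1$.

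All seven satisfy (2.8), and none has the exceptional form in Theorem 2.4 (c). Hence, at each of them, the mean *p*–value of the invariant unbiased test in Theorem 2.3 (b) is exponentially smaller than those of the Lilliefors, Cramér–von Mises and Anderson–Darling tests.

For a symmetric unimodal density, the supremum defining $\rho(F)$ can be restricted to normal laws with the same center. Direct integration then gives the following optimal rates.

| Alternative | $\rho(F)^2$ |
|---|---|
| uniform | $\max_{t>0}\sqrt\pi\,t^{-1}(2\Phi(t)-1)^2\approx0.890$ |
| double exponential | $\max_{t>0}8\sqrt\pi\,t\,e^{t^2}(1-\Phi(t))^2\approx0.972$ |

## 4. Proofs

We use three standard facts.

**(F1)** If $K(G|F)<\infty$ and $\liminf\mathbb P_G(A_n)>0$, then $\liminf n^{-1}\ln\mathbb P_F(A_n)\ge-K(G|F)$. Here $A_n$ depends on $X_1,\ldots,X_n$ and on an independent randomization. This follows from the law of large numbers for the log–likelihood ratio, and it also holds along subsequences.

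**(F2)** For a law $G$ and a finite measure $p$ on a compact metric space, $K(G|p)$ is jointly lower semicontinuous under weak convergence. Indeed, it is the supremum of $1+\int u\,dG-\int e^u\,dp$ over continuous $u$.

**(F3)** (Extended contraction principle; compare Theorem 2.1 in [1].) Let $Z_n$ take values in a subset $S_n$ of a metric space and satisfy the LDP with good rate $J$. Suppose that $\Gamma_n(z_n)\to\Gamma(z)$ whenever $z_n\in S_n$ tends, along a subsequence, to a point $z$ with $J(z)<\infty$. Then $\Gamma_n(Z_n)$ satisfies the LDP with the good rate $y\mapsto\inf\{J(z):\Gamma(z)=y\}$.

To check this form of (F3), let $J(z)<\infty$ and let $O$ be an open set containing $\Gamma(z)$. Then $\Gamma_n(U\cap S_n)\subset O$ for some neighborhood $U$ of $z$ and all large $n$. This gives the lower bound. It also gives the continuity of $\Gamma$ on $\{J<\infty\}$, since each point of that set is a limit of points of $S_n$. The upper bound follows by covering a level set of $J$ with finitely many such neighborhoods.

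In the next lemma we identify $x$ with the point $(x,F(\{x\}))\in\mathbb R^2$, and we use the weak topology of laws on $\mathbb R^2$. Moments refer to the first coordinate. The purpose is that each atom of $F$ becomes an isolated point of the image of $\mathbb R$.

**Lemma 4.1.** *Let $F_n$ be the empirical law. The pair $(F_n,m_2(F_n))$, with second coordinate in $[0,\infty]$, satisfies the LDP with the good rate*

$$J(G,v)=\begin{cases}K(G|F)+\lambda_F(v-m_2(G))&\text{if }m_2(G)\le v<\infty,\\ K(G|F)&\text{if }v=\infty\text{ and }\lambda_F=0,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* The pair is exponentially tight, because $F_n$ is and $[0,\infty]$ is compact. So it suffices to prove matching bounds for small neighborhoods of each $(G,v)$ (Theorem 4.1.11 and Lemma 1.2.18 in [9]).

We start with the upper bound, for $v<\infty$. Take $u$ bounded and continuous, $A>0$, and $\lambda\in\mathbb R$ with $E_F[e^{\lambda X^2}]<\infty$. The empirical mean of

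$$u+\lambda(x^2-A)_+=u-\lambda\min(x^2,A)+\lambda x^2$$

is a function of the pair which is continuous at $(G,v)$. By Chebyshev's inequality, the local rate is at least

$$\int u\,dG+\lambda\Big(v-\int\min(x^2,A)\,dG\Big)-\ln E_F\big[e^{u(X)+\lambda(X^2-A)_+}\big].$$

Let $A\to\infty$ and take the supremum over $u$ and $\lambda$. The result is $J(G,v)$; negative values of $\lambda$ deal with the case $v<m_2(G)$. For $v=\infty$, use Sanov's theorem if $\lambda_F=0$, and Chebyshev's inequality for $\sum X_j^2$ if $\lambda_F>0$.

We turn to the lower bound. By (F1), each neighborhood of $(H,m_2(H))$ has probability at least $e^{-nK(H|F)-o(n)}$. This settles the case $v=m_2(G)$.

Suppose that $m_2(G)<v<\infty$ and $J(G,v)<\infty$, so that $\lambda_F<\infty$. Let $p_j:=F(\{j\le|x|<j+1\})$, and let $F^{(j)}$ be $F$ conditioned on this set. The definition of $\lambda_F$ implies $\liminf_jj^{-2}\ln(1/p_j)\le\lambda_F$. Along a sequence realizing this lower limit, put

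$$H_j:=(1-\varepsilon_j)G+\varepsilon_jF^{(j)},\qquad\varepsilon_j:=(v-m_2(G))/j^2 .$$

Then $(H_j,m_2(H_j))\to(G,v)$. By convexity, $K(H_j|F)\le K(G|F)+\varepsilon_j\ln(1/p_j)$, so $\limsup K(H_j|F)\le J(G,v)$. The remaining case, $m_2(G)<v=\infty$ and $\lambda_F=0$, follows by letting a finite $v$ tend to infinity. □

*Proof of Theorem 2.1.* We apply (F3). Take deterministic samples with empirical laws $G_n$, means $a_n$ and second moments $v_n$, such that $(G_n,v_n)\to(G,v)$ and $J(G,v)<\infty$.

If $v<\infty$, uniform integrability gives $a_n\to a:=\int x\,dG$ and $s_n^2\to s^2:=v-a^2$. If $s>0$, then $\nu_n\to\nu$, where $\nu^{a,s}=G$. In this case $v-m_2(G)=s^2(1-m_2(\nu))$.

If $s=0$, then $G=\delta_a$ and $a$ is an atom of $F$. Atoms are isolated, so $G_n(\{a\})\to1$. Every limit point of $\nu_n$ is then a point mass in $M$, and hence $\nu_n\to\delta_0$.

If $v=\infty$, use $|a_n|\le A+(v_nG_n(\{|x|>A\}))^{1/2}$ and tightness to get $a_n=o(v_n^{1/2})$. Then $s_n^2\sim v_n$, and again $\nu_n\to\delta_0$.

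Minimizing $J$ over the pairs which lead to a given $\nu$ gives $I_F(\nu)$. □

**Lemma 4.2.** *We have $\beta_F(r)=\min\{I_F(\nu):I_\Phi(\nu)\le r\}$. The function $\beta_F$ is right continuous, it is positive for $r<\inf_NK(F|N)$, and*

$$\inf_{r\ge0}(r+\beta_F(r))=-2\ln\rho(F). \tag{4.1}$$

*Proof.* If $K(G|N)\le r$, then $G$ has a density and a finite variance. Its standardization $\nu$ satisfies $I_\Phi(\nu)\le K(G|N)$ and $I_F(\nu)\le K(G|F)$. Conversely, let $I_\Phi(\nu)\le r$. By (2.2), each $\nu^{a,s}$ has divergence at most $r$ from the normal law with the same mean and variance. So $I_F(\nu)\ge\beta_F(r)$. This proves the formula. Right continuity follows because $I_F$ and $I_\Phi$ are lower semicontinuous on the compact set $M$.

If $\beta_F(r)=0$, there is a $\nu$ with $I_\Phi(\nu)\le r$ and $I_F(\nu)=0$. By Pinsker's inequality and the convergence of types theorem, $F=\nu^{a,s}$ for some $a$ and $s$. Hence $\inf_NK(F|N)\le r$.

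If $f=0$ a.e., both sides of (4.1) are infinite. Otherwise, let $G_N$ have density proportional to $\sqrt{ff_N}$. Then (4.1) follows from

$$K(G|F)+K(G|N)=2K(G|G_N)-2\ln\int\sqrt{ff_N}\,dx. \tag{4.2}$$

□

*Proof of Lemma 2.1.* Let $K(G|N)\le r'<r$. Since $\mathbb P_N\{P_n\le e^{-nr}\}\le e^{-nr}$, (F1) forces $\mathbb P_G\{P_n\le e^{-nr}\}\to0$. A second use of (F1) gives

$$\mathbb P_F\{P_n>e^{-nr}\}\ge e^{-nK(G|F)-o(n)}.$$

For fixed $\alpha$, apply (F1) with $G=N$. The last claim follows from (4.1) and $E_F[P_n]\ge e^{-nr}\,\mathbb P_F\{P_n>e^{-nr}\}$. □

We now construct the test of Theorem 2.2. Put

$$R=R_n:=\lceil(\ln n)^{1/20}\rceil,\qquad\Lambda:=\{jR^{-3}:j\in\mathbb Z,\ |j|\le R^6\},\qquad k:=2R^6+1,\qquad D:=(n+1)^k .$$

Notice that $k^3\ln k=o(\ln n)$ and $\ln D=o(n)$.

Each observation receives a label, independently of the others. Given $X_j=x$, the label is $y\in\Lambda$ with probability

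$$(R+1)^{-1}\varphi(R^2(y-x)), \tag{4.3}$$

and it is $\infty$ with the remaining probability. This makes sense because $|\sum_{j\in\mathbb Z}\varphi(j/R-t)-R|\le1$ for every $t$.

Under every $F$, each $y\in\Lambda$ has a probability $p_y>0$. If $F$ is normal, then $\ln p_y$ is exactly a quadratic polynomial in $y$, since a convolution of normal densities is normal.

Let $z=(z_y)_{y\in\Lambda}$ be the label counts, and let $m:=\sum z_y$. The *fiber* $\mathcal Z$ of $z$ is the set of nonnegative integer vectors with the same values of $\sum y^iz_y$, $i=0,1,2$. It has at most $D$ points.

Under every normal law, the conditional law of $z$ given its fiber is $\mu(z)\propto1/\prod z_y!$. Under an arbitrary $F$, it is proportional to $\mu(z)e^{\theta\cdot z}$, where $\theta_y=\ln p_y$.

We call a probability vector $\omega$ on $\Lambda$ *log–quadratic* if $\ln\omega_y$ is a polynomial in $y$ of degree at most 2. We call a fiber *regular* if there is a log–quadratic $\omega$ with

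$$m\sum_yy^i\omega_y=\sum_yy^iz_y\quad(i=1,2),\qquad\min_y\,m\omega_y\ge49k .$$

Such an $\omega$ is unique, being a member of an exponential family with prescribed moments.

**Lemma 4.3.** *On a regular fiber there are continuous c.d.f.'s $\alpha\mapsto\chi_\alpha(z)$ on $[0,1]$, $z\in\mathcal Z$, such that for all $\alpha$ and all $\theta\in\mathbb R^\Lambda$,*

$$\sum_z\mu(z)\chi_\alpha(z)=\alpha,\qquad\sum_z\mu(z)(\chi_\alpha(z)-\alpha)e^{\theta\cdot z}\ge0, \tag{4.4}$$

*and*

$$\chi_\alpha(z)=1\quad\text{if }\ \alpha\ge27nk^3D^3e^{-mK(z/m\,|\,\omega)}. \tag{4.5}$$

*Proof.* Let $v_1,\ldots,v_{k-3}\in\mathbb Z^\Lambda$ be the translates of $(1,-3,3,-1,0,\ldots,0)$. Suppose that $u\in\mathbb R^\Lambda$ satisfies $\sum y^iu_y=0$ for $i=0,1,2$. Its generating polynomial is then divisible by $(1-s)^3$. Hence $u=\sum t_iv_i$, where $t$ is obtained from $u$ by taking partial sums three times. In particular, $\sum|t_i|\le k^3\sum|u_y|$.

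Apply this to $u=m\omega-z$, for any $z\in\mathcal Z$, and round each $t_i$ to a nearest integer $t_i'$. The point $z^0:=z+\sum t_i'v_i$ satisfies $|z^0_y-m\omega_y|\le4$ for all $y$.

We call $z^0$ and the points $z^0\pm v_i$ *central*. Their coordinates are within 7 of those of $m\omega$, so they belong to $\mathcal Z$. For a central point $z$,

$$mK(z/m\,|\,\omega)\le\sum_y\frac{(z_y-m\omega_y)^2}{m\omega_y}\le1 .$$

The multinomial $(m,\omega)$ probability of any $z$ lies between $D^{-1}e^{-mK(z/m|\omega)}$ and $e^{-mK(z/m|\omega)}$ (Lemma 2.1.9 in [9]). Moreover, $\mu$ is this multinomial law conditioned on $\mathcal Z$. Therefore

$$\mu(z)\ge\frac1{3D}\ \text{ for central }z,\qquad\mu(z)\le3D\,e^{-mK(z/m|\omega)}\ \text{ for all }z\in\mathcal Z. \tag{4.6}$$

Let $W:=9nk^3D^2$ and $B:=\{z\in\mathcal Z:\mu(z)<1/W\}$. No central point is in $B$. For $z\in B$, write $z-z^0=\sum t_iv_i$ and define the signed measure

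$$\sigma_z:=\delta_z+\sum_i|t_i|\,\delta_{z^0-\operatorname{sgn}(t_i)v_i}-\Big(1+\sum_i|t_i|\Big)\delta_{z^0}.$$

Its total mass is zero, and its positive part has barycenter $z^0$. By Jensen's inequality,

$$\sum_{z'}e^{\theta\cdot z'}\sigma_z(z')\ge0\quad\text{for every }\theta. \tag{4.7}$$

Also, $|\sigma_z(z')|\le1+2nk^3\le3nk^3$ for every $z'$.

For $z\in B$, put

$$c_\alpha(z):=\min(\mu(z),\alpha/W)-\alpha\mu(z).$$

This function of $\alpha$ is nonnegative, vanishes at $0$ and $1$, and has Lipschitz constant at most $1/W$. Define

$$\chi_\alpha(z'):=\alpha+\frac1{\mu(z')}\sum_{z\in B}c_\alpha(z)\,\sigma_z(z').$$

Then $\chi_0=0$ and $\chi_1=1$. The two relations in (4.4) follow from the zero total mass of $\sigma_z$ and from (4.7).

It remains to check monotonicity in $\alpha$ and (4.5). If $z'\in B$, then $\chi_\alpha(z')=\min(1,\alpha/(W\mu(z')))$. If $z'$ is neither central nor in $B$, then $\chi_\alpha(z')=\alpha$. If $z'$ is central, then $\chi_\alpha(z')-\alpha$ has Lipschitz constant at most

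$$3D\cdot D\cdot W^{-1}\cdot3nk^3=1 .$$

So $\chi_\alpha(z')$ is nondecreasing in all cases.

Finally, suppose that $\alpha<1$ satisfies the condition in (4.5). Then $W\mu(z)\le\alpha$ by (4.6), so $z\in B$ and $\chi_\alpha(z)=1$. □

On the fibers which are not regular, put $\chi_\alpha(z):=\alpha$. Given the data and the labels, draw $P_n'$ from the c.d.f. $\alpha\mapsto\chi_\alpha(z)$. Define

$$P_n:=\begin{cases}0&\text{if two of }X_1,\ldots,X_n\text{ coincide},\\ P_n'&\text{otherwise.}\end{cases} \tag{4.8}$$

**Lemma 4.4.** *Let $P_n^{a,b}$ be the statistic (4.8) computed from $(X_j-a)/b$, $1\le j\le n$. For every $F$ and every $r>0$,*

$$\limsup_{n\to\infty}n^{-1}\ln\sup_{|a|\le R_n,\ R_n^{-1}\le b\le R_n}\mathbb P_F\{P_n^{a,b}>e^{-nr}\}\le-\beta_F(r).$$

*Proof.* Fix any sequence $(a_n,b_n)$ in the stated range. Return the labels to the original scale by $y\mapsto a_n+b_ny$, and regard them as points of the one–point compactification $\mathbb R\cup\{\infty\}$.

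The new grid has mesh $h_n:=b_nR^{-3}\to0$, and it spans an interval containing $[-R^2+R,R^2-R]$. The kernel (4.3) now has scale $b_nR^{-2}\to0$. Hence, for each fixed $x$, the label of $x$ converges to $x$ in probability.

*Step 1: reduction to the empirical law of the labels.* Let $F^c$ be the atomless part of $F$. Obtain $F_n^*$ from $F$ by multiplying the masses of its $\lfloor n^{1/4}\rfloor$ largest atoms (all of them, if there are fewer) by $e^{-\sqrt n}$. Then $F_n^*\to F^c$ in total variation. On samples without ties,

$$F^{\otimes n}\le e^{n^{3/4}}(F_n^*)^{\otimes n}.$$

Let $p_n$ be the image of the subprobability $F_n^*$ under the labelling kernel. Then $p_n\to F^c$ weakly.

The probability that there are no ties and the $n$ labels have a given empirical law $G$ is at most $\exp(n^{3/4}-nK(G|p_n))$. There are at most $D$ such laws. Let $G_n$ minimize $K(\cdot|p_n)$ among those whose counts satisfy $\chi_{e^{-nr}}(z)<1$. It suffices to show that

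$$\liminf_{n\to\infty}K(G_n|p_n)\ge\beta_F(r).$$

We may assume that this lower limit is a finite number $\kappa$. Pass to a subsequence along which it is a limit and $G_n\to G$. By (F2), $K(G|F^c)\le\kappa$. So $G$ is an atomless law on $\mathbb R$, and $K(G|F)\le\kappa$. It follows that $m/n\to1$ and $\hat G_n:=z/m\to G$.

*Step 2: the fiber is regular for large $n$.* Since $G$ is atomless, the largest mass of $\hat G_n$ tends to zero. The grid points of mass less than $1/(2k)$ carry a total mass less than $1/2$. So, eventually, three grid points have mass at least $1/(2k)$.

Consider the log–likelihood $\sum_y(z_y/m)\ln\omega_y$ over log–quadratic $\omega$. At the uniform vector it equals $-\ln k$. Whenever it is at least $-\ln k$, we have $-2k\ln k\le\ln\omega_y\le0$ at the three points. Lagrange interpolation then gives

$$|\ln\omega_y|\le6k^3\ln k=o(\ln n)\quad\text{at every grid point}.$$

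Hence the likelihood attains its maximum at some $\omega_n$ which satisfies this bound. The likelihood equations are the two moment equations in the definition of regularity. Moreover, $\min_ym\,\omega_{n,y}\ge n^{1-o(1)}\ge49k$ for large $n$. So the fiber is regular, and (4.5) gives

$$\limsup_{n\to\infty}K(\hat G_n|\omega_n)\le r. \tag{4.9}$$

*Step 3: the limit of $\omega_n$.* Write $\omega_n(\{y\})=h_ne^{-q_n(y)}$ on the grid, where $q_n$ is a polynomial of degree at most 2. We claim that the norms $\|q_n\|$ of the coefficient vectors are bounded.

If not, then along a subsequence $\|q_n\|\to\infty$ and $q_n/\|q_n\|\to\bar q\ne0$. We have $\bar q\ge0$, since otherwise the $\omega_n$–mass of some interval would tend to infinity. So $\bar q$ has at most one zero. As $G$ is atomless, there is a compact set $S\subset\mathbb R$ on which $\bar q>0$ and whose interior has $G$–mass greater than $1/2$. Then $\omega_n(S)\to0$, and

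$$K(\hat G_n|\omega_n)\ge\hat G_n(S)\ln(1/\omega_n(S))-\ln2\to\infty .$$

This contradicts (4.9).

We may therefore assume that $q_n\to q$. Riemann sums show that $c:=\int e^{-q}\,dy\le1$. Hence $e^{-q}=cf_N$ for some $N\in\mathcal N$, and $\omega_n\to cN+(1-c)\delta_\infty$. By (F2) and (4.9), $K(G|N)-\ln c\le r$. Thus $K(G|N)\le r$, and $\kappa\ge K(G|F)\ge\beta_F(r)$. □

*Proof of Theorem 2.2.* Condition on the fiber and use (4.4), which holds trivially on the fibers that are not regular. This shows that $\mathbb P_F\{P_n'\le\alpha\}\ge\alpha$ for every $F$, with equality when $F$ is normal. We have $P_n\le P_n'$, with equality a.s. under normal laws. This proves (a) and (b). Part (c) is Lemma 4.4 with $a=0$ and $b=1$. □

*Proof of Corollary 2.1.* For $\delta>0$ and an integer $l\ge1$,

$$E_F[P_n]\le e^{-nl\delta}+\sum_{j=1}^le^{-n(j-1)\delta}\,\mathbb P_F\{P_n>e^{-nj\delta}\}.$$

Apply (2.3) and (4.1), and let $l\to\infty$ and then $\delta\to0$. Together with Lemma 2.1, this gives (2.4).

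If $0<r<\inf_NK(F|N)$, then $\beta_F(r)>0$. By the Borel–Cantelli lemma, a.s. $P_n\le e^{-nr}$ for all large $n$. The reverse bound in (2.5) holds for every sequence of *p*–values [21]. Indeed, let $K(F|N)<r'<r$, and let $L_n$ be the likelihood ratio of $F$ to $N$. Then

$$\mathbb P_F\{P_n\le e^{-nr},\ L_n\le e^{nr'}\}\le e^{-n(r-r')},$$

and a.s. $L_n\le e^{nr'}$ for all large $n$.

Formula (2.6) follows from Lemma 2.1, from (2.3), and from the right continuity of $\beta_F$ at 0.

Let $c$ be the right side of (2.7). If $0<r<c$, then $\beta_F(r)\ge c$, and the choice $\alpha=e^{-nr}$ gives an exponent at least $r$. If $c<r'<r$, then $\beta_F(r')\le r'$. For any *p*–values, Lemma 2.1 then gives

$$\inf_\alpha\big(\alpha+\mathbb P_F\{P_n>\alpha\}\big)\ge\min\big(e^{-nr},\mathbb P_F\{P_n>e^{-nr}\}\big)\ge e^{-nr-o(n)}.$$

This proves (2.7). In each of the four cases the converse bound was proved for arbitrary *p*–values, which gives the last assertion. □

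*Proof of Theorem 2.3.* (a) We smooth the null rate function, in the spirit of [24]. Let $d$ be a metric for $M$, and put

$$U_j(\nu):=\min_{\nu'\in M}\big(I_\Phi(\nu')+j\,d(\nu,\nu')\big).$$

These functions are continuous and increase to $I_\Phi$. By Theorem 2.1 and Varadhan's lemma, $E_\Phi[e^{nU_j(\nu_n)}]=e^{o(n)}$ for each $j$. Choose $j(n)\to\infty$ so slowly that $A_n:=E_\Phi[e^{nU_{j(n)}(\nu_n)}]=e^{o(n)}$. By Markov's inequality,

$$P_n:=\min\big(1,A_ne^{-nU_{j(n)}(\nu_n)}\big)$$

is an invariant *p*–value.

For fixed $j$ and large $n$, $P_n>e^{-nr}$ implies $U_j(\nu_n)\le r+1/j$. The compact sets $\{U_j\le r+1/j\}$ decrease to $\{I_\Phi\le r\}$. So Theorem 2.1 and Lemma 4.2 give (2.3).

(b) Let $L:=\lfloor n/(2+(\ln R_n)^{1/2})\rfloor$ and $n':=n-L$. If $L<2$, use an independent uniform variable. Otherwise, let $a$ and $a+b$ be the order statistics of ranks $\lceil L/4\rceil$ and $L+1-\lceil L/4\rceil$ among the last $L$ observations. Use $P_{n'}^{a,b}$, computed from the first $n'$ observations, and use 0 if $b=0$. This statistic is invariant. Conditioning on the last $L$ observations gives (a) and (b) of Theorem 2.2.

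Put $R:=R_{n'}$, and suppose that $(a,b)$ is outside the range in Lemma 4.4. Then either at least $L/4$ of the last $L$ observations lie outside $[-R/2,R/2]$, or at least $L/2$ of them lie in an interval of length $1/R$ whose left endpoint is one of them. By (2.8), for large $n$ this has probability at most

$$2^L(CR^{-c})^{L/4}+L\,2^L(CR^{-c})^{L/2-1}.$$

This is smaller than every exponential in $n$, because $n^{-1}L\ln R\to\infty$. Since $n'/n\to1$, Lemma 4.4 bounds the left side of (2.3) by $-\beta_F(r')$ for each $r'>r$. The right continuity of $\beta_F$ finishes the proof. □

For Theorem 2.4, notice first that $T$ is continuous on $M$ and vanishes only at $\Phi$. The functional (1.2) is Lipschitz for the Lévy metric, because $\Phi$ is Lipschitz. For (1.3), use dominated convergence and $|\nu(t)-\Phi(t)|\le\min(1,t^{-2})$.

**Lemma 4.5.** (i) *The function $\gamma:[0,\infty)\to[0,\infty]$ is continuous, and $\gamma(u)>0$ for $u>0$.*

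(ii) *If $I_\Phi(\nu)=\gamma(T(\nu))<\infty$, then the density $p$ of $\nu$ is positive a.e., and $\ln p$ is a.e. a quadratic polynomial plus a bounded function.*

*Proof.* Let $\nu\ne\Phi$ have density $p$ and $I_\Phi(\nu)<\infty$. We first construct $\nu^{(j)}\in M$, with densities $p_j$, such that

$$0<\delta_j:=T(\nu^{(j)})-T(\nu)\to0,\qquad I_\Phi(\nu^{(j)})\le I_\Phi(\nu)+C\delta_j. \tag{4.10}$$

The construction will also keep $\Phi(\{p_j=0\})$ away from zero if $\Phi(\{p=0\})>0$.

Call a bounded function $h$ *admissible* if $\int y^ih\,d\nu=0$ for $i=0,1,2$. For small $|\varepsilon|$, the law $\nu_\varepsilon:=(1+\varepsilon h)\nu$ is then in $M$. Since $\ln p\in L^1(\nu)$,

$$I_\Phi(\nu_\varepsilon)=I_\Phi(\nu)+\varepsilon\int h\ln p\,d\nu+O(\varepsilon^2). \tag{4.11}$$

For (1.3), take any admissible $h$ which is not $\nu$–null. Then $T(\nu_\varepsilon)^2=T(\nu)^2+c_1\varepsilon+c_2\varepsilon^2$, with $c_2>0$. If $c_1\ne0$, give $\varepsilon$ the sign of $c_1$. If $c_1=0$, choose its sign so that the linear term in (4.11) is nonpositive. In both cases we obtain (4.10).

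For (1.2), let the supremum be attained at $t$. If $0<\nu(t)<1$, the indicator of $(-\infty,t]$ is not $\nu$–a.e. a polynomial of degree at most 2. So some admissible $h$ has $\int_{(-\infty,t]}h\,d\nu\ne0$, and a suitable sign of $\varepsilon$ gives (4.10).

If $\nu(t)=1$, then $t>0$, and we use $\nu^{0,1-\varepsilon}$. This increases $I_\Phi$ by $-\ln(1-\varepsilon)$, and it increases $T$ by at least $\Phi(t)-\Phi((1-\varepsilon)t)$. The new density vanishes on $(t,\infty)$. The case $\nu(t)=0$ is symmetric.

(i) The function $\gamma$ is nondecreasing. By compactness it is left continuous, and its infimum is attained when finite. Since $I_\Phi$ vanishes only at $\Phi$, we have $\gamma(u)>0$ for $u>0$.

If $u>0$ and $\gamma(u)<\infty$, apply (4.10) to a minimizer to get $\gamma(u+)=\gamma(u)$. For $u=0$, use the mixtures $(1-\eta)\Phi+\eta\nu$ and the convexity of $I_\Phi$.

(ii) We may assume $\nu\ne\Phi$. Suppose that $\Phi(\{p=0\})>0$. Put $\eta_j:=\delta_j/T(\nu^{(j)})$ and $\tilde\nu_j:=(1-\eta_j)\nu^{(j)}+\eta_j\Phi$. Then $T(\tilde\nu_j)=T(\nu)$.

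In (2.2), use the convexity of $x\ln x$ on $\{p_j>0\}$ and compute exactly on $\{p_j=0\}$. This gives

$$I_\Phi(\tilde\nu_j)\le(1-\eta_j)I_\Phi(\nu^{(j)})-\Phi(\{p_j=0\})\,\eta_j\ln(1/\eta_j).$$

By (4.10), the right side is less than $I_\Phi(\nu)$ for large $j$, which is a contradiction. Hence $p>0$ a.e.

For (1.2), let $\zeta$ be the indicator of $(-\infty,t]$. For (1.3), let

$$\zeta(y):=\int_y^\infty(\nu(t)-\Phi(t))w(t)\,dt .$$

This function is bounded, because $m_2(\nu)<\infty$ and $w(t)\le C(1+|t|)$.

If $h$ is admissible and $\int h\zeta\,d\nu=0$, then $T(\nu_\varepsilon)\ge T(\nu)$ for both signs of $\varepsilon$. By minimality and (4.11), $\int h\ln p\,d\nu=0$. By duality between $L^1(\nu)$ and $L^\infty(\nu)$, $\ln p$ lies in the span of $1,y,y^2$ and $\zeta$. □

*Proof of Theorem 2.4.* (a) Let $u_n\to u$. By Theorem 2.1 with $F=\Phi$, for each $\delta>0$ all limit points of $-n^{-1}\ln H_n(u_n)$ lie between $\gamma((u-\delta)_+)$ and $\gamma(u+\delta)$. By Lemma 4.5, the sequence converges to $\gamma(u)$. The LDP now follows from Theorem 2.1 and (F3).

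For (2.9), apply Varadhan's lemma to the function $-\min(r,A)$ and let $A\to\infty$.

(b) For each $\delta>0$ we have $H_n(\delta)\to0$. So, for large $n$, $Q_n>\alpha$ implies $T(\nu_n)\le\delta$. As $\delta\to0$, the minimum of $I_F$ over $\{T\le\delta\}$ tends to $I_F(\Phi)=\inf_NK(N|F)$. The reverse bound is in Lemma 2.1.

(c) When the parameters of $N$ leave every compact subset of $\mathbb R\times(0,\infty)$, $\sqrt{f_N}\to0$ weakly in $L^2(\mathbb R)$. So $\rho(F)$ is attained at some $N$. By (4.2),

$$K(G_N|F)+K(G_N|N)=-2\ln\rho(F)<\infty .$$

Let $\nu$ be the standardization of $G_N$. Then

$$I_F(\nu)+\gamma(T(\nu))\le I_F(\nu)+I_\Phi(\nu)\le-2\ln\rho(F).$$

By (2.9), the claim holds unless $\gamma(T(\nu))=I_\Phi(\nu)$. In that case Lemma 4.5 (ii) applies to $\nu$. Since the density of $G_N$ is proportional to $\sqrt{ff_N}$, $f$ has the exceptional form.

(d) Let $g(x):=E_\Phi[Q_n\mid X_1=x]$. As $x\to\infty$, with $n$ and the other observations fixed, $\nu_n$ tends to the studentized empirical law of $(1,0,\ldots,0)$. This law tends to $\delta_0$ as $n\to\infty$. Hence, for large $n$,

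$$\limsup_{x\to\infty}g(x)\le H_n(T(\delta_0)/2)<1/2\le E_\Phi[Q_n].$$

So $g$ is not a.e. constant. For small $\varepsilon>0$, let $F_\varepsilon$ have density $\varphi\,(1+\varepsilon(g-E_\Phi[Q_n]))$. Since $Q_n$ is symmetric in the observations, the derivative of $E_{F_\varepsilon}[Q_n]$ at $\varepsilon=0$ is $n\operatorname{Var}_\Phi(g(X))>0$. Thus $E_{F_\varepsilon}[Q_n]>E_\Phi[Q_n]\ge1/2$ for small $\varepsilon$. By invariance, such an $F_\varepsilon$ is not normal. □
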